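\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rk}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SA}{\mathfrak{S}_A}
\newcommand{\err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{An elementary proof of the phase transition for conditional covariance
matrices estimated by importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Beh, Morio and Simatos studied the importance sampling estimator, based on $n$
samples, of the covariance matrix of a $d$-dimensional Gaussian vector
conditioned on a set $A$. They showed that its accuracy undergoes a phase
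transition governed by $d/n$ times the largest likelihood ratio. Their proof
rests on Tikhomirov's theorem on heavy-tailed sample covariance matrices. We
give a short, self-contained proof, which uses one Gaussian integral, Markov's
inequality and a net of the sphere. It also yields a stronger statement: the
set $A$ need not have a low-dimensional structure, the logarithmic factors and
the condition $d \gg \log n$ disappear, the bounds fail with probability at
most $e^{-d}$, and the conditions in the phase transition are necessary as well
as sufficient.
\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Importance sampling for conditional covariance matrices}

This paper is concerned with a random matrix model that Beh, Morio and
Simatos~\cite{BMS} introduced to understand cross-entropy algorithms in high
dimension. Let $f$ be the standard Gaussian density on $\R^d$, and let $A$ be a
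measurable set with indicator function $\xi_A$ and probability
$p = \int_A f > 0$. Write $\mu_A$ and $\Sigma_A$ for the mean and the
covariance matrix of the conditional density $f|_A = f \xi_A / p$. Given
i.i.d.\ samples $X_1, \ldots, X_n$ from the density $g$ of a Gaussian law
$N(\mu_g, \Sigma_g)$, an unbiased estimator of $\Sigma_A$ is
\begin{equation} \label{eq:model}
  \hat \Sigma_A = \frac{1}{n} \sum_{i=1}^n
  \ell_A(X_i) (X_i - \mu_A)(X_i - \mu_A)^\top,
  \qquad \ell_A = \frac{f|_A}{g}.
\end{equation}
The main theorem of~\cite{BMS} compares, for large $d$, the relative error and
the rescaled largest likelihood ratio:
\[ \err = \frac{\norm{\hat \Sigma_A - \Sigma_A}}{\norm{\Sigma_A}}
   \quad \text{and} \quad
   M = \frac{d}{n} \max_{i \leq n} \ell_A(X_i). \]

The likelihood ratios may have infinite variance, so that the classical bounds
for sub-Gaussian samples~\cite{Vershynin} do not apply to~\eqref{eq:model}.
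Heavy-tailed samples are treated in~\cite{AZ, JMSW, Tikhomirov}, and the proof
in~\cite{BMS}, which is the only one we know of, invokes the main theorem of
Tikhomirov~\cite{Tikhomirov}. That theorem is proved by a chaining argument for
quadratic forms, combined with a coloring of the sample and a sparsification
lemma. It also requires centered vectors. The model is therefore recentered
in~\cite{BMS}, and the resulting error terms are handled with the importance
sampling bound of Chatterjee and Diaconis~\cite{CD}.

However, the model~\eqref{eq:model} is easier than a general heavy-tailed one,
because its heavy tails are carried by scalar weights. The single event
$\{\max_i \ell_A(X_i) \leq L\}$ truncates the quadratic forms
$u^\top \hat \Sigma_A u$ in all directions $u$ at once, and on this event each
of them obeys a Chernoff bound. This bound is strong enough for a union bound
over a net of the sphere and over the level $L$, which may then be chosen next
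to the observed maximum. This proves the upper bound on $\err$ without chaining
or recentering.

\subsection{Notation}

As in~\cite{BMS}, the set $A$, the density $g$ and the sample size $n$ vary
with $d$, and $n \to \infty$ as $d \to \infty$. ``Bounded'' means uniformly in
$d$, the arrow $\Rightarrow$ stands for convergence in distribution, and
$u \gg v$ means $v/u \to 0$. We use $\norm{\cdot}$ for the Euclidean and
operator norms, $\lvert Q \rvert$ for the determinant of a matrix $Q$, and
$\E(Z; B)$ for $\E(Z \mathbf{1}_B)$.

A \emph{constant} is a positive number that depends only on the parameters $a$
and $\lambda_1$ introduced below and on the suprema over $d$ of
$\mathrm{rank}(\Sigma_g - I)$, $\norm{\Sigma_g}$, $\norm{\mu_g}$ and $1/p$. We
write $q_1 \lesssim q_2$ if $q_1 \leq C q_2$ for a constant $C$.

\subsection{Main results}

The three assumptions of~\cite{BMS} say that $A$ is low-dimensional, that $g$
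is a bounded, finite-rank modification of $f$, and that $p$ does not vanish.

\begin{assumption} \label{ass:A}
There is a subspace $\SA$ of bounded dimension such that $\xi_A(x)$ depends
only on the orthogonal projection of $x$ on $\SA$.
\end{assumption}

\begin{assumption} \label{ass:g}
The smallest eigenvalue $\lambda_1$ of $\Sigma_g$ is a fixed number in $(0,1)$,
and $\mathrm{rank}(\Sigma_g - I)$, $\norm{\Sigma_g}$ and $\norm{\mu_g}$ are
bounded.
\end{assumption}

\begin{assumption} \label{ass:p}
The sequence $1/p$ is bounded.
\end{assumption}

Let $P$ be the orthogonal projection on
$\SA + \mathrm{Im}(\Sigma_g - I) + \mathrm{span}(\mu_g)$, and set
$\hat 1 = \frac1n \sum_i \ell_A(X_i)$ and
$\hat \mu_A = \frac1n \sum_i \ell_A(X_i) X_i$. The result to be proved is the
following.

\begin{theorem}[{\cite[Theorem~1.2]{BMS}}] \label{thm:BMS}
Under Assumptions~\ref{ass:A}--\ref{ass:p}, fix
$1 < a < \min(\frac{1}{1-\lambda_1}, 2)$. With probability at least $1 - 4/d$,
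\begin{multline*}
  M - 1 \lesssim \err \lesssim
  \Big( 1 + \hat 1 + \frac{\log n}{d} \Big) M + \lvert \hat 1 - 1 \rvert \\
  + \norm{P(\hat \mu_A - \mu_A)}
  + \Big( \frac{d}{n} \Big)^{1-1/a} \log^4 \Big( \frac{n}{d} \Big).
\end{multline*}
When $d \to \infty$ and $d \gg \log n$, one has $\err \Rightarrow 0$ if
$M \Rightarrow 0$, and $\err \Rightarrow +\infty$ if $M \Rightarrow +\infty$.
\end{theorem}

Our argument leads directly to the next statement, from which
Theorem~\ref{thm:BMS} follows in a few lines (Section~\ref{sub:BMS}).

\begin{theorem} \label{thm:main}
Under Assumptions~\ref{ass:g} and~\ref{ass:p}, fix
$1 < a < \min(\frac{1}{1-\lambda_1}, 2)$ and let $\rho = (d/n)^{1-1/a}$. For
all $d \geq 2$ and $n \geq 1$, with probability at least $1 - e^{-d}$,
\begin{equation} \label{eq:main}
  M - \frac{\rho}{d} \lesssim \err \lesssim M + \rho.
\end{equation}
Moreover, as $d \to \infty$,
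\begin{equation} \label{eq:PT}
  \begin{aligned}
    \err &\Rightarrow 0 && \text{if and only if} & M &\Rightarrow 0, \\
    \err &\Rightarrow +\infty && \text{if and only if} &
    M &\Rightarrow +\infty.
  \end{aligned}
\end{equation}
\end{theorem}

We prove everything that we use, but the ingredients have well-known origins.
The Gaussian computation in Lemma~\ref{lemma:tilt} is used
in~\cite[Lemma~3.3]{BMS} and~\cite[Lemma~10]{BFMS} to evaluate moments of the
likelihood ratio. Here we keep it as an inequality between densities, which
controls the weight and the sample jointly and makes Assumption~\ref{ass:A}
unnecessary. The upper bound combines the truncated exponential moments of Fuk
and Nagaev~\cite{FN}, the standard net
argument~\cite[Lemmas~5.2 and~5.4]{Vershynin}, and a union bound over levels,
often called peeling. The idea that the sample of largest weight suffices for
the lower bound is taken from~\cite{BMS}. We combine it with eigenvalue
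interlacing and with conditioning on all the other samples, a device familiar
from work on the invertibility of random matrices~\cite{RV}.

\section{Proofs} \label{sec:proofs}

Section~\ref{sub:prelim} contains the estimates on the model.
Theorem~\ref{thm:main} is proved in Section~\ref{sub:main} and
Theorem~\ref{thm:BMS} in Section~\ref{sub:BMS}. Throughout,
Assumptions~\ref{ass:g} and~\ref{ass:p} are in force, $a$ is as in the theorems
and $d \geq 2$. We set
\[ W_i = \ell_A(X_i), \quad V_i = X_i - \mu_A, \quad
   \Delta = \hat \Sigma_A - \Sigma_A, \quad \tau = (n/d)^{1/a}, \]
and we abbreviate $(W_1, V_1)$ to $(W, V)$. Note that $\tau^{-a} = d/n$ and
$\rho = d \tau / n$.

\subsection{Preliminary results} \label{sub:prelim}

The first lemma shows that $\err$ and $\norm{\Delta}$ agree up to constant
factors, so that it is enough to prove~\eqref{eq:main} for $\norm{\Delta}$.

\begin{lemma} \label{lemma:A}
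We have $\norm{\mu_A}^2 \leq 1/p$ and $p^2/8 \leq \norm{\Sigma_A} \leq 1/p$.
\end{lemma}

\begin{proof}
Let $Y_A \sim f|_A$ and let $u$ be a unit vector. Since $f|_A \leq f/p$,
\[ u^\top \Sigma_A u + \langle \mu_A, u \rangle^2
   = \E \langle Y_A, u \rangle^2 \leq 1/p, \]
which gives both upper bounds. For the same reason, $\langle Y_A, u \rangle$
has a density bounded by $1/(p\sqrt{2\pi}) \leq 1/(2p)$. It is thus at distance
at least $p/2$ from its mean with probability at least $1/2$, and
$u^\top \Sigma_A u \geq p^2/8$.
\end{proof}

\begin{lemma} \label{lemma:tilt}
There are constants $c$ and $K \geq 1$ such that, for every unit vector $u$,
every orthogonal projection $\Pi$ of rank $d-1$ and every $\varepsilon > 0$,
\begin{align}
  \E \big( W^a e^{3c \langle V, u \rangle^2} \big) & \leq K, \label{eq:exp} \\
  \E \big( W^a ; \norm{\Pi V}^2 \leq \varepsilon d \big)
  & \leq K e^d \varepsilon^{(d-1)/2}. \label{eq:ball}
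\end{align}
In particular, $\E W^a \leq K$.
\end{lemma}

\begin{proof}
The eigenvalues of $Q = aI - (a-1) \Sigma_g^{-1}$ lie in $[\theta, 2]$, where
$\theta = a - (a-1)/\lambda_1$ is positive because $a < 1/(1-\lambda_1)$. Let
$m = -(a-1) Q^{-1} \Sigma_g^{-1} \mu_g$, and let $h$ be the density of
$G \sim N(m, Q^{-1})$. Completing the square gives
\[ \ell_A^a \, g \leq p^{-a} f^a g^{1-a} = K_0 h, \]
where
\[ K_0 = p^{-a} \lvert \Sigma_g \rvert^{(a-1)/2} \lvert Q \rvert^{-1/2}
   \exp \Big( \frac12 m^\top Q m
   + \frac{a-1}{2} \mu_g^\top \Sigma_g^{-1} \mu_g \Big). \]
The norm of $m$ is bounded. So is $K_0$, since $\Sigma_g$ and $Q$ have only
$\mathrm{rank}(\Sigma_g - I)$ eigenvalues different from $1$. As
$\E(W^a \varphi(V)) \leq K_0 \E \varphi(G - \mu_A)$ for every measurable
$\varphi \geq 0$, we are left with two Gaussian estimates.

First, $\langle G - \mu_A, u \rangle = b + \beta \zeta$ with
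$\zeta \sim N(0,1)$, $\beta^2 \leq 1/\theta$ and
$\lvert b \rvert \leq \norm{m} + \norm{\mu_A} \lesssim 1$. With
$c = \theta/24$ we get
\[ \E e^{3c(b + \beta \zeta)^2} \leq e^{6cb^2} \, \E e^{\zeta^2/4}
   = \sqrt{2} \, e^{6cb^2}, \]
which proves~\eqref{eq:exp}. Second, the eigenvalues of $Q^{-1}$ are at least
$1/2$, so the density of $\Pi(G - \mu_A)$ on the range of $\Pi$ is at most
$\pi^{-(d-1)/2}$. Hence
\[ \P \big( \norm{\Pi(G - \mu_A)}^2 \leq \varepsilon d \big)
   \leq \pi^{-(d-1)/2} \int_{\R^{d-1}} e^{d - \norm{y}^2/\varepsilon}
   \, \mathrm{d}y = e^d \varepsilon^{(d-1)/2}, \]
which proves~\eqref{eq:ball}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{sub:main}

We show that each inequality in~\eqref{eq:main} fails with probability at most
$\frac12 e^{-d}$, and we then deduce~\eqref{eq:PT}.

\subsubsection{Lower bound}

The next lemma says that a fixed matrix can cancel a rank-one term $xx^\top$
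only if $x$ is close to one particular line.

\begin{lemma} \label{lemma:rank-one}
For every symmetric $d \times d$ matrix $R$, there is an orthogonal projection
$\Pi$ of rank $d-1$ such that $\norm{\Pi x}^2 \leq 2 \norm{R + xx^\top}$ for
all $x \in \R^d$.
\end{lemma}

\begin{proof}
Let $u_1, u_2$ be orthonormal eigenvectors for the two smallest eigenvalues
$\nu_1 \leq \nu_2$ of $R$, and let $\Pi = I - u_1 u_1^\top$. Fix $x$ with
$\Pi x \neq 0$ and put $\delta = \norm{R + xx^\top}$. Evaluating the quadratic
form of $R + xx^\top$ at a unit vector of $\mathrm{span}(u_1, u_2)$ orthogonal
to $x$ gives $-\delta \leq \nu_2$. Evaluating it at $\Pi x / \norm{\Pi x}$
gives $\nu_2 + \norm{\Pi x}^2 \leq \delta$.
\end{proof}

Let $\varepsilon = (2Ke^5)^{-4}$ and consider the events
\[ B_i = \big\{ W_i > \tau/d \ \text{ and } \
   2n \norm{\Delta} \leq \varepsilon d W_i \big\}, \qquad i \leq n. \]
Conditionally on $(X_j)_{j \neq i}$, we have
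$\Delta = R + \frac1n W_i V_i V_i^\top$ for a fixed matrix $R$.
Lemma~\ref{lemma:rank-one} provides a fixed $\Pi$ with
$W_i \norm{\Pi V_i}^2 \leq 2n \norm{\Delta}$. On $B_i$ we therefore have both
$\norm{\Pi V_i}^2 \leq \varepsilon d$ and $(d W_i/\tau)^a \geq 1$, and
so~\eqref{eq:ball} gives
\[ \sum_{i=1}^n \P(B_i)
   \leq n \Big( \frac{d}{\tau} \Big)^a K e^d \varepsilon^{(d-1)/2}
   \leq K e^{4d} \varepsilon^{d/4} \leq \frac12 e^{-d}. \]
Here we used $n (d/\tau)^a = d^{1+a} \leq e^{3d}$ and $(d-1)/2 \geq d/4$. If no
$B_i$ occurs, then by looking at an index of largest weight we see that either
$M \leq \rho/d$ or $\norm{\Delta} \geq \varepsilon M/2$. In both cases
$\norm{\Delta} \geq \frac{\varepsilon}{2} (M - \rho/d)$, as required.

\begin{rk}
The argument of~\cite{BMS} starts from
$\norm{\Delta} \geq \norm{\hat \Sigma_A} - \norm{\Sigma_A}$ and leads to a
bound of the form $\err \geq c'M - 1$. This is enough when $M$ is large.
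Lemma~\ref{lemma:rank-one} serves to obtain $M - 1 \lesssim \err$ for all
values of $M$.
\end{rk}

\subsubsection{Upper bound}

We first work at a deterministic truncation level.

\begin{lemma} \label{lemma:level}
For every $L \geq \tau$ and $s > 0$,
\[ \P \Big( \max_{i \leq n} W_i \leq L \ \text{ and } \
   \norm{\Delta} \geq \frac{2sL}{cn} \Big) \leq 2 \cdot 9^d e^{Kd - s}. \]
\end{lemma}

\begin{proof}
For $z \geq 0$ we have
\[ e^z \leq 1 + z + z^a e^z \quad \text{and} \quad e^{-z} \leq 1 - z + z^a. \]
Indeed, this follows from Taylor's formula and $z^2 \leq z^a$ if $z \leq 1$,
and from $z^a \geq z \geq 1$ otherwise. Fix a unit vector $u$ and a sign
$\sigma = \pm 1$, and let $T = c \langle V, u \rangle^2$ and $Z = WT/L$. Since
$Z \leq T$ when $W \leq L$, and since $T^a \leq e^{2T}$, these inequalities
give
\[ e^{\sigma Z} \mathbf{1}_{\{W \leq L\}} \leq 1 + \sigma Z + Z^a e^T
   \leq 1 + \sigma Z + L^{-a} W^a e^{3T}. \]
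Take expectations, and use~\eqref{eq:exp} and $L^{-a} \leq d/n$:
\[ \E \big( e^{\sigma Z} ; W \leq L \big) \leq 1 + \sigma \E Z + \frac{Kd}{n}
   \leq \exp \Big( \sigma \E Z + \frac{Kd}{n} \Big). \]
Now $\frac{cn}{L} u^\top \Delta u$ is the sum of the $n$ independent copies of
$Z - \E Z$ associated with $X_1, \ldots, X_n$. By Markov's inequality,
\begin{align*}
  \P \Big( \max_{i \leq n} W_i \leq L, \
  \sigma \frac{cn}{L} u^\top \Delta u \geq s \Big)
  & \leq e^{-s} \Big[ \E \big( e^{\sigma(Z - \E Z)} ; W \leq L \big) \Big]^n \\
  & \leq e^{Kd - s}.
\end{align*}

Let $\mathcal{N}$ be a maximal $\frac14$-separated subset of the unit sphere.
The open balls of radius $\frac18$ around its points are disjoint and lie in a
ball of radius $\frac98$, so $\mathcal{N}$ has at most $9^d$ points. Replacing
a unit vector $u$ by a point of $\mathcal{N}$ within distance $\frac14$ changes
$u^\top \Delta u$ by at most $\frac12 \norm{\Delta}$, so
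$\norm{\Delta} \leq 2 \max_{u \in \mathcal{N}} \lvert u^\top \Delta u \rvert$.
A union bound over $u \in \mathcal{N}$ and $\sigma = \pm 1$ ends the proof.
\end{proof}

Let $J = \lceil 4Kde^d \rceil$. Since $\E W^a \leq K$,
\[ \P \Big( \max_{i \leq n} W_i > J\tau \Big) \leq \frac{nK}{(J\tau)^a}
   \leq \frac{Kd}{J} \leq \frac14 e^{-d}. \]
Apply Lemma~\ref{lemma:level} at the levels $L = \tau, 2\tau, \ldots, J\tau$
with
\[ s = (K+1)d + \log(8 \cdot 9^d J) \lesssim d. \]
The $J$ corresponding events have total probability at most $\frac14 e^{-d}$.
Thus, with probability at least $1 - \frac12 e^{-d}$, none of them occurs and
one of the levels satisfies $\max_i W_i \leq L \leq \max_i W_i + \tau$. For
this level,
\[ \norm{\Delta} \leq \frac{2sL}{cn}
   \lesssim \frac{d}{n} \Big( \max_{i \leq n} W_i + \tau \Big) = M + \rho. \]
This completes the proof of~\eqref{eq:main}.

\subsubsection{Proof of the phase transition}

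By H\"older's inequality,
$1 = \E W \leq \frac12 + K^{1/a} \, \P(W > \frac12)^{1-1/a}$, so that
$\P(W > \frac12)$ is bounded away from $0$. As $n \to \infty$, with probability
tending to one we thus have $\max_i W_i > \frac12$, that is, $d/n < 2M$. We
also have $\rho/d = d^{-1/a} n^{1/a - 1} \leq d^{-1/a}$.
Hence~\eqref{eq:main} shows that, with probability tending to one,
\[ M - d^{-1/a} \lesssim \err \lesssim M + M^{1-1/a}. \]
Both equivalences in~\eqref{eq:PT} follow. \qed

\subsection{Proof of Theorem~\ref{thm:BMS}} \label{sub:BMS}

The phase transition is contained in~\eqref{eq:PT}. For the inequalities, there
is nothing to prove if $d \leq 4$, and otherwise~\eqref{eq:main} holds with
probability at least $1 - e^{-d} \geq 1 - 4/d$. The lower bound follows because
$\rho/d \leq 1$. For the upper bound, it is enough to check that
\[ \rho \lesssim M + \lvert \hat 1 - 1 \rvert + \rho \log^4(n/d). \]
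This is clear if $\lvert \log(n/d) \rvert \geq 1$. If not, then $\rho \leq e$
and $\hat 1 \leq \max_i W_i \leq eM$, and therefore
\[ \rho \leq e \big( \hat 1 + \lvert \hat 1 - 1 \rvert \big)
   \leq e^2 M + e \lvert \hat 1 - 1 \rvert. \]
This proves Theorem~\ref{thm:BMS}. \qed

\end{document}
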